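# Predicting the probabilities of misclassification for larger training samples using CV when the dimension is large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation (CV) estimates the probability of misclassification of a rule trained on the $N$ observations at hand. We determine how accurately the same data can predict this probability for a training sample of any size $M\ge N$. The rule is Fisher's linear rule, the dimension $p$ is proportional to $N$, and the populations range over a non-parametric class with a common covariance matrix. The minimax mean squared error is $N^{-\theta+o(1)}$, where $\theta=(N-p)/(M-p)$. Thus the root-$N$ rate is lost as soon as $M$ exceeds $N$ by a fixed fraction. When $M$ is of order $N\log N$ or larger, and for the error rate of the population rule, the minimax mean squared error has exact order $1/\log N$. The upper bound is attained by averaging an explicit function of the leave-one-out scores. The lower bound holds for all estimators, even if the Mahalanobis distance is known.

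*Mathematics Subject Classification.* Primary 62H30; Secondary 62C20, 62G05.

*Key words and phrases.* Discriminant analysis; Cross-validation; Learning curve; Deconvolution; Minimax rate; High-dimensional.

## 1. Introduction

Suppose that $N_k$ independent observations $x_{k1},\dots,x_{kN_k}$ are available from a $p$-variate population $\Pi_k$ $(k=1,2)$, and put $N=N_1+N_2$. From the sample means $\bar x_k$ and the pooled covariance matrix $S$ one forms

$$d_F(x)=(\bar x_1-\bar x_2)^\top S^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\},$$

and assigns $x$ to $\Pi_2$ when $d_F(x)\le0$. If $S$ is singular, its Moore–Penrose inverse is used. Before collecting more data, one would like to know how good this rule will become. For $M\ge N$, let $M_1=\lfloor MN_1/N\rfloor$, $M_2=M-M_1$, and

$$P_M=P_M(2|1)=\Pr\{d_F(x)\le0\mid x\in\Pi_1\},$$

where $d_F$ is built from samples of sizes $M_1,M_2$. We write $P_\infty$ for the same probability when the true means and covariance matrix are used. Our problem is to estimate $P_M$ from the $N$ observations. The treatment of $P_M(1|2)$ is symmetric.

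Earlier work is of two kinds. The parametric approach uses an approximation formula. For normal populations of large dimension, such formulas are due to Deev (1970) and Fujikoshi and Seo (1998), and Tonda *et al.* (2017) constructed an estimator from them. Kong and Valiant (2018) estimated the error of the best linear rule in a logistic model with normal covariates. Safo *et al.* (2015) planned sample sizes in a logistic model by treating estimated scores as true scores measured with error. That viewpoint is the closest to ours.

The non-parametric approach is CV (Lachenbruch and Mickey, 1968). For normal populations with $p$ proportional to $N$, Nakagawa (2018) showed that its mean squared error (MSE) is $O(N^{-1})$, and left non-normal populations open. He also removed the leading bias by extrapolating from training sizes $N-2$ and $N-1$ to $N$. In applications, CV errors are extrapolated much further by fitting a curve to them (Mukherjee *et al.*, 2003). To our knowledge, the accuracy that such an extrapolation can achieve for Fisher's rule without a parametric model has not been determined.

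We show that, for every $\varepsilon\in(0,1)$ and all $N\le M\le\infty$, the minimax MSE $\mathcal R_N(M)$ satisfies

$$c\,\frac{N^{-(1+\varepsilon)\theta}}{\log N}\le\mathcal R_N(M)\le C\,\frac{N^{-(1-\varepsilon)\theta}}{\log N},\qquad \theta=\frac{N-p}{M-p}.\tag{1}$$

Section 2 gives the distribution of the discriminant score without normality. Section 3 constructs the estimator and proves the upper bound in (1), and Section 4 proves the lower bound. The longer proofs are collected in the appendix.

## 2. Asymptotic properties

We work in the high-dimensional framework

$$N\to\infty,\qquad p/N\to c_0\in(0,1),\qquad N_k/N\to\pi_k\in(0,1).$$

An observation from $\Pi_k$ is written $x=\mu_k+\Sigma^{1/2}z$, where $\Sigma$ is positive definite and $z\sim F_k$ has mean $0$ and covariance matrix $I_p$. Put

$$\delta=\Sigma^{-1/2}(\mu_1-\mu_2),\qquad\Delta=|\delta|,\qquad Y=\delta^\top z\quad(z\sim F_1).$$

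Then $P_\infty=\Pr(Y+\Delta^2/2\le0)$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$ for the Euclidean, operator and $L^q$ norms.

Fix $L\ge3$ and $0<\Delta_0\le\Delta_1<\infty$. Let $\mathcal P$ consist of the pairs $(\Pi_1,\Pi_2)$ satisfying the following conditions, where $z\sim F_1$ or $F_2$ and $q\ge2$ is arbitrary.

- **(A1)** $\|a^\top z\|_q\le Lq|a|$ for all vectors $a$.
- **(A2)** $\|z^\top Az-\operatorname{tr}A\|_q\le Lq^2\sqrt p\,\|A\|$ for all matrices $A$.
- **(A3)** $\Delta_0\le\Delta\le\Delta_1$, and $Y/\Delta$ has a density bounded by $L$.

**Remark 1.** The laws $F_1,F_2$ may differ and may have dependent coordinates. For suitable $L$, (A1) and (A2) hold under a dimension-free Poincaré inequality, and also for independent, uniformly sub-exponential coordinates.

Throughout, $N$ is sufficiently large and $\eta>0$ is arbitrary. The positive constants $c,C$ and the threshold for $N$ may depend on $\eta$ and $\varepsilon$, but not on $M$ or on the member of $\mathcal P$. Let $g\sim N(0,1)$ be independent of everything else, and define

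$$b_M=\frac12\Big(\Delta^2-\frac p{M_1}+\frac p{M_2}\Big),\qquad\tau_M^2=\frac p{M-p}\Big(\Delta^2+\frac{M^2}{M_1M_2}\Big).$$

For $M=\infty$, set $b_M=\Delta^2/2$ and $\theta=0$.

**Theorem 1.** *Let $N\le M\le N\log^2N$, let $d_F$ be built from samples of sizes $M_1,M_2$, and let $x\in\Pi_1$ be independent of them. Then*

$$\sup_t\Big|\Pr\Big\{\frac{M-p}{M-2}d_F(x)\le t\Big\}-\Pr(Y+b_M+\tau_Mg\le t)\Big|\le CN^{-1/2+\eta}.$$

The proof is in A.2. For normal $Y$, the theorem gives the classical formula $P_M\approx\Phi\{-b_M(\Delta^2+\tau_M^2)^{-1/2}\}$. Limits consisting of a non-normal signal plus independent normal noise are known for regularized linear classifiers (Mai and Liao, 2024; Yaakoubi *et al.*, 2026). We need the nearly root-$N$ error bound, because extrapolation multiplies errors by a power of $N$.

Since $\tau_M^2=\theta\tau_N^2\{1+O(N^{-1})\}$, enlarging the sample multiplies the noise variance by $\theta$. Accordingly, put

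$$\psi_M=\Pr(Y+b_M+\sqrt\theta\,\tau_Ng\le0).$$

**Corollary 1.** *The difference $|P_M-\psi_M|$ is at most $CN^{-1/2+\eta}$ for $M\le N\log^2N$, and at most $C(\log N)^{-2/3}$ for $N\log^2N<M\le\infty$.*

The first bound follows from Theorem 1. The second is proved in A.4.

Next we consider CV. Let $d_F^{(-i)}$ be built from the observed data without $x_{1i}$, and put

$$s_i=\frac{N-p}{N-3}d_F^{(-i)}(x_{1i}),\qquad
\hat\Delta^2=\frac{N-p}{N-2}(\bar x_1-\bar x_2)^\top S^{-1}(\bar x_1-\bar x_2)-\frac{pN}{N_1N_2}.$$

Let $\hat\tau$ be $\tau_N$ with $\Delta^2$ replaced by $\max(\hat\Delta^2,0)$. Both $\hat\tau$ and $\tau_N$ are bounded away from zero.

**Lemma 1.** *If $|f|,|f'|,|f''|\le1$, then*

$$\Big\|\frac1{N_1}\sum_{i=1}^{N_1}f(s_i)-\mathrm Ef(Y+b_N+\tau_Ng)\Big\|_2\le CN^{-1/2+\eta}.$$

*Moreover, $|\hat\tau-\tau_N|\le N^{-1/2+\eta}$ and $\max_i|s_i|\le N^\eta$ with probability $1-O(N^{-1})$.*

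The proof is in A.3.

## 3. Extrapolating CV

Ordinary CV is the average of $1(s_i\le0)$. We replace the indicator by a function that removes the fraction $1-\theta$ of the noise variance. This is a deconvolution kernel of the type used by Stefanski and Carroll (1990) and Fan (1991). For linear functionals in the one-dimensional convolution model, see Butucea and Comte (2009).

Fix $\varepsilon\in(0,1)$, and put $u=(1-\varepsilon)^{1/4}$, $K=(u\log N)^{1/2}$ and $\Omega(t)=\min\{1,(1-|t|)_+/(1-u)\}$. Define

$$\Lambda(x)=\frac12-\frac1\pi\int_0^K\Omega(\omega/K)\,e^{(1-\theta)\omega^2/2}\,\frac{\sin\omega x}{\omega}\,d\omega,$$

$$\hat P_M=\frac1{N_1}\sum_{i=1}^{N_1}\Lambda\Big(\frac{s_i+b_M-b_N}{\hat\tau}\Big).$$

The shift $b_M-b_N$ does not involve $\Delta$. The estimator uses only the fits needed for ordinary CV, and requires no knowledge of $L,\Delta_0,\Delta_1$.

**Theorem 2.** *For all $N\le M\le\infty$,*

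$$\sup_{\mathcal P}\mathrm E(\hat P_M-P_M)^2\le C\,\frac{N^{-(1-\varepsilon)\theta}}{\log N}.$$

*Proof.* The functions $\Lambda,\Lambda',\Lambda''$ are bounded by $CK^2e^{(1-\theta)K^2/2}$. Put $X=(Y+b_M)/\tau_N$. We replace $\hat\tau$ by $\tau_N$ using the second part of Lemma 1, and then apply the first part. This gives

$$\|\hat P_M-\mathrm E\Lambda(X+g)\|_2\le CK^2e^{(1-\theta)K^2/2}N^{-1/2+2\eta}=CK^2N^{2\eta-(1-u)/2}N^{-u\theta/2}.$$

For small $\eta$, the right side is $o(K^{-1}N^{-u^4\theta/2})$.

Let $m(\omega)=\{1-\Omega(\omega/K)\}e^{-\theta\omega^2/2}/\omega$. The inversion formula for $\psi_M=\Pr(X+\sqrt\theta g\le0)$ yields

$$\mathrm E\Lambda(X+g)-\psi_M=\frac1{2\pi}\int_{-\infty}^\infty m(\omega)\,\mathrm E\sin(\omega X)\,d\omega.\tag{2}$$

The density of $X$ is bounded. By Parseval's identity, (2) is therefore at most $C\|\widehat m\|_1$ in absolute value, where $\widehat m$ is the Fourier transform. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|\widehat m\|_1\le C\|m\|_2^{1/2}\|m'\|_2^{1/2}$.

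Now $m$ vanishes on $[-uK,uK]$. Outside this interval, $|\omega m(\omega)|$ and $\omega^2|m'(\omega)|$ are at most $Ce^{-u\theta\omega^2/2}$. Hence (2) is bounded by

$$CK^{-1}e^{-u^3\theta K^2/2}=CK^{-1}N^{-u^4\theta/2}.$$

Finally, $|P_M-\psi_M|$ is of smaller order by Corollary 1. For $M>N\log^2N$, this uses the fact that $N^{-\theta}\to1$ uniformly. ∎

**Remark 2.** Theorem 1 and Lemma 1 do not use the density bound in (A3). Without it, (2) is still bounded by $\int_{uK}^\infty\omega^{-1}e^{-\theta\omega^2/2}d\omega$. Thus the same polynomial rate holds for bounded $M/N$, and $\hat P_M$ is consistent whenever $M=o(N\log N)$, even for discrete populations.

## 4. Optimality of the estimator

Let $\mathcal R_N(M)=\inf_T\sup_{\mathcal P}\mathrm E(T-P_M)^2$, where $T$ ranges over all measurable functions of the $N$ observations.

**Theorem 3.** *For every $\varepsilon>0$ and all $N\le M\le\infty$,*

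$$\mathcal R_N(M)\ge c\,\frac{N^{-(1+\varepsilon)\theta}}{\log N}.$$

*This includes the case $\Delta_0=\Delta_1$, in which $\Delta$ is known.*

A lower bound for deconvolution does not imply this theorem. An estimator sees the whole data matrix, and might find scores that are less noisy than the $s_i$. We shall construct a prior under which it cannot.

### 4.1. Least favourable populations

Fix $\Delta\in[\Delta_0,\Delta_1]$, and put

$$\nu=\pi_1\pi_2,\qquad\sigma^2=\lim\frac{\tau_N^2}{\Delta^2}=\frac{c_0(1+\nu\Delta^2)}{(1-c_0)\nu\Delta^2}.$$

Our populations are non-normal in one hidden direction, a device also used by Diakonikolas *et al.* (2017). Fix $\lambda\ge2+4\sigma$, and let $\phi_\lambda$ be the density of $N(0,\lambda^2)$. For small $\alpha>0$, a large frequency $K$ (chosen anew in this section) and a phase $\vartheta$, let

$$h(\xi)=\alpha\{\cos(K\xi+\vartheta)-h_0(\xi)\}.$$

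Here $h_0$ is $(1-\xi^2)_+$ times the quadratic polynomial for which $\int\xi^jh\phi_\lambda=0$ for $j=0,1,2$. Then $\sup|h_0|\le CK^2e^{-\lambda^2K^2/2}$, and $|h|\le2\alpha$ for large $K$.

Put $y_{(1)}=\pi_2$ and $y_{(2)}=-\pi_1$. For $r\in[0,1]$, let $\xi$ have, in population $k$, the density

$$(1-\alpha_k)\,\phi_1(\xi-\Delta'y_{(k)})+\alpha_k\,\phi_\lambda(\xi)\{1+rh(\xi)\}.\tag{3}$$

We determine $\alpha_1,\alpha_2,\Delta'$ from

$$\alpha_k(\lambda^2-1)+\alpha_k(1-\alpha_k)\Delta'^2y_{(k)}^2=\alpha\quad(k=1,2),\qquad
\Delta'(1-\alpha_1\pi_2-\alpha_2\pi_1)=\Delta\sqrt{1+\alpha}.$$

The implicit function theorem gives a solution with $\alpha_k\asymp\alpha$ and $\Delta'=\Delta+O(\alpha)$. For every $r$, both densities have variance $1+\alpha$, and their means differ by $\Delta\sqrt{1+\alpha}$.

For a unit vector $v$ and an invertible matrix $B$, an observation is

$$x=B^\top\{\xi v+(I-vv^\top)z_0\},\tag{4}$$

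where $z_0\sim N_p(0,I)$ is independent of $\xi$. By affine invariance, the values $P_M(r)$ and $\psi_M(r)$ for this pair do not depend on $(v,B)$.

**Lemma 2.** *There are $\alpha_0,K_0,c>0$ such that, for $\alpha\le\alpha_0$ and $K\ge K_0$, the pairs (4) belong to $\mathcal P$ and have Mahalanobis distance $\Delta$. For each $M$, the phase can be chosen so that*

$$\psi_M(1)-\psi_M(0)\ge c\,\alpha^2K^{-1}e^{-\sigma_M^2K^2/2},\qquad\sigma_M^2=(1+\alpha)\theta\tau_N^2/\Delta^2.$$

*Proof.* Up to a rotation, $\delta=\Delta v$ and $z=z_0+(\zeta-v^\top z_0)v$, where $\zeta$ is $\xi$ standardized. The density of $\zeta$ is at most $1$, which gives (A3). From (3),

$$\|\zeta\|_q\le\sqrt q+C\alpha+C\alpha^{1/q}\sqrt q.$$

This is at most $2q$ for all $q\ge2$ if $\alpha$ is small, and (A1) follows. Next, $\|z^\top Az-z_0^\top Az_0\|_q\le Cq^2\|A\|$, while Gaussian hypercontractivity gives $\|z_0^\top Az_0-\operatorname{tr}A\|_q\le q\sqrt{2p}\,\|A\|$. So (A2) holds for large $p$.

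We have $\psi_M(r)=\Pr(\xi+\sigma_Mg\le x_0)$, where $x_0$ is bounded and does not depend on $r$ or $\vartheta$. Let $\xi_0\sim N(0,\lambda^2)$, $s^2=\lambda^2+\sigma_M^2$ and $a=\lambda^2/s^2$. Conditioning on $\xi_0+\sigma_Mg$ gives

$$\mathrm E\big[e^{iK\xi_0}1(\xi_0+\sigma_Mg\le x_0)\big]=e^{-a\sigma_M^2K^2/2}\int_{-\infty}^{x_0}e^{iKat}\phi_s(t)\,dt.$$

By two integrations by parts, the integral has modulus $\phi_s(x_0)/(Ka)+O(K^{-2})$. Choose $\vartheta$ so that $e^{i\vartheta}$ times this expectation is positive. Since $\sigma_M\le\lambda/2$, the contribution of $h_0$ is negligible for large $K$. Multiplication by $\alpha_1\alpha$ completes the proof. ∎

**Lemma 3.** *For every $\sigma_*\in(0,\sigma)$ there is $\lambda\ge2+4\sigma$ with the following property. Let $K^2=\sigma_*^{-2}\log N$, and let $\alpha\to0$ with $\alpha\ge1/\log\log N$. For any sequence of phases, there are priors on $(v,B)$ under which the total variation distance between the laws of the data for $r=0$ and $r=1$ tends to zero.*

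The proof is in A.5.

### 4.2. The minimax rate

*Proof of Theorem 3.* Suppose that $q_N=\mathcal R_N(M)N^{(1+\varepsilon)\theta}\log N\to0$ along a subsequence, with $M=M(N)$. We may assume that one of the following cases holds along the whole subsequence.

*Case 1: $(1+\varepsilon)\theta<1$.* Apply Lemmas 2 and 3 with $\sigma_*^2=\sigma^2/(1+\varepsilon/4)$ and $\alpha=\max(q_N^{1/8},1/\log\log N)$. Then

$$\psi_M(1)-\psi_M(0)\ge c\,\alpha^2(\log N)^{-1/2}N^{-(1+\varepsilon/2)\theta/2}.$$

Since $(1+\varepsilon/2)\theta$ stays bounded away from $1$, both errors in Corollary 1 are of smaller order. So the same bound holds for $P_M(1)-P_M(0)$. The two mixtures are asymptotically indistinguishable, and the two-point testing bound (Tsybakov, 2009, Chapter 2) gives $\mathcal R_N(M)\ge\{P_M(1)-P_M(0)\}^2/16$. Thus $q_N\ge c\alpha^4$. This implies $q_N>0$ and $q_N\ge cq_N^{1/2}$, a contradiction.

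*Case 2: $(1+\varepsilon)\theta\ge1$.* Fix $\lambda,v,B$, $\alpha=\alpha_0$ and $K=K_0$. By Lemma 2 and Corollary 1, $P_M(1)-P_M(0)\ge c$. Divide $[0,1]$ into $\lceil\sqrt N\rceil$ equal intervals. Across one of them, $P_M(r)$ changes by at least $cN^{-1/2}$. The $\chi^2$ divergence between its endpoints is $O(N^{-1})$ per observation, and hence is bounded for the whole sample. The two-point bound gives $\mathcal R_N(M)\ge c/N$, again a contradiction. ∎

Theorems 2 and 3 prove (1), and have the following consequences.

**Corollary 2.**

1. *If $M/N\to t\in[1,\infty)$, then $\mathcal R_N(M)=N^{-(1-c_0)/(t-c_0)+o(1)}$.*
2. *$\mathcal R_N(M)=N^{-1+o(1)}$ if and only if $M/N\to1$.*
3. *$\mathcal R_N(M)=o(1/\log N)$ if and only if $M=o(N\log N)$. If $\liminf M/(N\log N)>0$, in particular if $M=\infty$, then $\mathcal R_N(M)\asymp1/\log N$.*

The scale $N\log N$ also occurs in the prediction of unseen species (Orlitsky *et al.*, 2016).

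**Example 1.** Suppose that the sample is to be doubled. The minimax MSE is $N^{-4/9+o(1)}$ for $p/N=1/5$, and $N^{-2/7+o(1)}$ for $p/N=3/5$. If normality is known, substituting $\max(\hat\Delta^2,0)$ in the formula after Theorem 1 gives MSE at most $N^{-1+o(1)}$ in both cases.

## 5. Conclusion

The leave-one-out scores of Fisher's rule suffice to predict its error at every larger training size with the best possible exponent, $(N-p)/(M-p)$. This exponent does not depend on the distance between the populations or on the class proportions. In particular, the root-$N$ accuracy of normal-theory extrapolation to $M=tN$, $t>1$, cannot be retained uniformly over $\mathcal P$ by any method.

We have not determined the factors $N^{\pm\varepsilon\theta}$ in (1) more precisely, and we have not studied finite-sample performance. The lower bound uses the fact that $\Sigma$ is unrestricted. Structured or unequal covariance matrices, and regularized rules with $p>N$, remain to be treated.

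## Appendix

### A.1. Leave-one-out lemmas

The expansions below are in the spirit of El Karoui *et al.* (2013). In A.1–A.3 we assume $N\le M\le N\log^2N$. Since $d_F$ is affine invariant when $S$ is non-singular, we take $\Sigma=I$ in A.1–A.4.

Write $X=O_*(a)$ if $\|\,|X|\,\|_q\le C_{q,\eta}N^\eta a$ for all $q$ and $\eta>0$. Such bounds can be multiplied, and they pass through conditional expectations. Call an event *overwhelming* if its complement has probability $O(N^{-D})$ for every $D$.

We use the following form of the matrix Bernstein inequality (Tropp, 2012). If $u_j\in\mathbb R^d$ are independent, $|u_j|^2\le B$ and $\Xi=\sum_j\mathrm Eu_ju_j^\top$, then

$$\Pr\Big(\Big\|\sum_ju_ju_j^\top-\Xi\Big\|>x\Big)\le2d\exp\Big\{-\frac{x^2}{2B(\|\Xi\|+x)}\Big\}.\tag{5}$$

Let $z_1,\dots,z_M$ be the standardized training vectors, with class means $\bar z_1,\bar z_2$. The Marcinkiewicz–Zygmund inequality, applied to each coordinate, gives $\bar z_k=O_*(1)$. Put

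$$d=\delta+\bar z_1-\bar z_2,\quad W=(M-2)S,\quad G=(W+I)^{-1},\quad w=(M-p)Gd,$$

and let $\gamma=p/(M-p)$, $\varrho=1/(1+\gamma)=(M-p)/M$. A subscript $j$ on $d,W,G,w$ means that $z_j$ is deleted, the factor $M-p$ being kept. The symbol $\mathrm E_j$ denotes integration over $z_j$ only.

If $z_j$ is in class $k$, let $v_j$ be $z_j$ minus the mean of the other members of that class, and let $\kappa_j=1-1/M_k$. Then

$$z_j-\bar z_k=\kappa_jv_j,\qquad W=W_j+\kappa_jv_jv_j^\top.$$

**Lemma A.1.** *The event $\lambda_{\min}(W)\ge N^{1-\eta}$ is overwhelming, and $\|G\|=O_*(N^{-1})$. These statements remain true after deleting one or two observations. Moreover, $v_j^\top G_jv_j=\gamma+O_*(N^{-1/2})$.*

*Proof.* For $t>0$, put $T=\operatorname{tr}(W+tI)^{-1}$, $G_j(t)=(W_j+tI)^{-1}$ and $q_j=v_j^\top G_j(t)v_j$. A rank-one update changes the trace by at most $\|G_j(t)\|$. So (A1) and (A2) give $q_j-T=\|G_j(t)\|O_*(N^{1/2})$. The Sherman–Morrison formula gives $p-tT=\sum_j\kappa_j^2q_j/(1+\kappa_jq_j)$. Hence

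$$\frac T{1+T}=\frac{p-tT}M+O(N^{-1})+\frac1M\sum_j\|G_j(t)\|\,O_*(N^{1/2}).\tag{6}$$

Split the sample, putting $\lfloor(1+c_0)N_k/2\rfloor$ members of class $k$ in the first part. Let $W',W''$ be the within-class scatter matrices of the two parts. Then $W\succeq W'+W''$, and the second part has size $n''\ge cN$.

Apply (6) to the first part, with $t=N^{1-\eta}$ and $\eta<1/4$. It shows that $\operatorname{tr}(W'+tI)^{-1}\le C$ on an overwhelming event. The span $E$ of the eigenvectors of $W'$ with eigenvalues at most $t$ then has dimension at most $2Ct$.

Condition on the first part. The projections on $E$ of the remaining $z_j$ have squared norms $O_*(t)$, and centering changes their scatter matrix by $O_*(t)$. Truncation at $B=N^{1-\eta/2}$ and (5) show that $a^\top W''a\ge n''|a|^2/2$ for all $a\in E$, on an overwhelming event. Similarly, truncation at $B=N^{1+\eta/2}$ in $\mathbb R^p$ gives $\|W''\|\le N^{1+\eta}$.

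Let $a$ be a unit vector, with component $a_\perp$ orthogonal to $E$. If $|a_\perp|\ge N^{-\eta}$, then $a^\top W'a\ge N^{1-3\eta}$. Otherwise,

$$|W''^{1/2}a|\ge c\sqrt N-N^{(1-\eta)/2}.$$

Since $\eta$ is arbitrary, this proves the eigenvalue bound. Deleting two observations does not affect the argument. As $\|G\|\le1$ always, the bound on $\|G\|$ follows. Finally, (6) with $t=1$ gives $T=\gamma+O_*(N^{-1/2})$, and hence the assertion on $q_j$. ∎

Let $e_j=(M-p)/M_1$ in class 1 and $e_j=-(M-p)/M_2$ in class 2, and put $R_j=e_j-(z_j-\bar z_k)^\top w$. The equation $(W+I)w=(M-p)d$ and its version without $z_j$ give the exact identities

$$w-w_j=R_jG_jv_j,\qquad R_j=\frac{e_j-\kappa_jv_j^\top w_j}{1+\kappa_jv_j^\top G_jv_j},\tag{7}$$

$$\sum_jR_jz_j=w-(M-p)\delta.\tag{8}$$

By Lemma A.1 and (A1), the quantities $w,w_j,R_j$ are $O_*(1)$. For any vector $a=O_*(1)$ independent of $z_j$, (7) then gives

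$$w-w_j=O_*(N^{-1/2}),\qquad a^\top(w-w_j)=O_*(N^{-1}).\tag{9}$$

We also use a consequence of Burkholder's inequality for the Doob martingale of a statistic $T$. If $T_j$ does not depend on $z_j$, then

$$T-T_j=O_*(N^{-1})\ \text{ for all }j\quad\Longrightarrow\quad T-\mathrm ET=O_*(N^{-1/2}).\tag{10}$$

**Lemma A.2.** *Up to errors $O_*(N^{-1/2})$,*

$$\bar z_1^\top w=\frac p{M_1},\quad\bar z_2^\top w=-\frac p{M_2},\quad\delta^\top w=\Delta^2,\quad|w|^2=\Delta^2+\tau_M^2,\quad R_j=e_j-\varrho z_j^\top w_j.$$

*Proof.* Deleting $z_j$ changes its class mean by $v_j/M_k$, and $v_j^\top w=(e_j-R_j)/\kappa_j=O_*(1)$. Together with (9), this shows that (10) applies to the first four quantities. It remains to find their means.

By (7) and Lemma A.1,

$$R_j=\varrho\{e_j+\mathrm E(\bar z_k^\top w)-z_j^\top w_j\}+O_*(N^{-1/2}).$$

Exchangeability within each class gives $\mathrm ER_j=e_j$. Therefore $\mathrm E(\bar z_k^\top w)=\gamma e_j+O_*(N^{-1/2})$. This proves the first two assertions and the last.

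Multiplying (8) by $\delta^\top$ and taking expectations gives the third assertion. For the fourth, take expectations in

$$\sum_j(e_j-R_j)^2=w^\top Ww=(M-p)w^\top d-|w|^2.$$

The result is $\varrho\,\mathrm E|w|^2=\Delta^2+p/M_1+p/M_2+O_*(N^{-1/2})$, and the main term equals $\varrho(\Delta^2+\tau_M^2)$. ∎

### A.2. Proof of Theorem 1

Write $x=\mu_1+z$ and $\tau=\tau_M$, so that $c/\log N\le\tau\le C$. Put

$$V=z^\top(w-\delta)/\tau,\qquad V_j=z^\top(w_j-\delta)/\tau.$$

On the overwhelming event $W\succeq I$, we have $(M-p)W^{-1}d-w=W^{-1}w=O_*(N^{-1})$. On this event, Lemma A.2 gives

$$\frac{M-p}{M-2}d_F(x)=Y+b_M+\tau V+O_*(N^{-1/2}).\tag{11}$$

Since $\eta$ is arbitrary, it suffices to show that

$$\mathcal D:=\sup_b|\Pr\{V\le b(z)\}-\mathrm E\Phi(b(z))|\le C\ell,\qquad\ell=N^{-1/2+\eta},$$

where $b$ ranges over measurable functions. We use Stein's method with a recursive bound on $\mathcal D$, as in Bolthausen (1984).

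Let $h_b$ equal $1$ on $(-\infty,b]$ and $0$ on $[b+\ell,\infty)$, and be linear in between. With $b=b(z)$, let $f$ be the bounded solution of $f'(t)-tf(t)=h_b(t)-\int h_b\,d\Phi$. Then $|f|,|f'|\le2$ (Chen *et al.*, 2011, Lemma 2.4). Differentiating the equation gives

$$|f''(t)|\le2+2|t|+\ell^{-1}1(b\le t\le b+\ell).$$

Let $\Theta_j$ be $1$ plus the supremum of this bound between $V_j$ and $V$. By (9) and (A1), $V-V_j=O_*(N^{-1/2})$, so the event $|V-V_j|\le\ell$ is overwhelming. Also, $\Pr\{|V-b(z)|\le2\ell\}\le C\ell+2\mathcal D$. Hence, by truncation, every $\zeta=O_*(N^{-1/2})$ satisfies

$$\mathrm E(|\zeta|\Theta_j)\le CN^{-1/2+\eta/2}(1+\mathcal D/\ell).\tag{12}$$

Below, $\approx$ means equality up to an average over $j$ of errors of this type. Multiplying (8) by $z^\top f(V)/(M-p)$ gives

$$-\mathrm E[Yf(V)]\approx\frac1{M-p}\sum_j\mathrm E[R_j\,z^\top z_j\,f(V)].$$

Since $z^\top z_j=O_*(N^{1/2})$, Taylor's formula allows us to replace $f(V)$ on the right by

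$$f(V_j)+\tau^{-1}R_j\,z^\top G_jv_j\,f'(V_j).$$

We now integrate over $z_j$ in each of these two terms.

For the first term, write $R_j=e_j-\varrho z_j^\top w_j+\epsilon_j$. Isotropy gives $|\mathrm E_j\epsilon_jz_j|\le(\mathrm E_j\epsilon_j^2)^{1/2}=O_*(N^{-1/2})$. This vector is independent of $z$, so

$$z^\top\mathrm E_j(R_jz_j)=-\varrho z^\top w_j+O_*(N^{-1/2}).$$

The second term contains $z^\top H_jz$, where $H_j=\mathrm E_j(R_j^2z_jv_j^\top)G_j$. By (A1) and Hölder's inequality, $\|H_j\|=O_*(N^{-1})$. Thus (A2) and Lemmas A.1 and A.2 give, up to $O_*(N^{-1/2})$,

$$z^\top H_jz=\operatorname{tr}H_j=\mathrm E_j(R_j^2\,v_j^\top G_jz_j)=\gamma\{e_j^2+\varrho^2(\Delta^2+\tau^2)\}.$$

The sum of these constants, divided by $M-p$, is

$$\frac p{M_1}+\frac p{M_2}+\frac pM(\Delta^2+\tau^2)=\tau^2.$$

Replacing $V_j,w_j$ by $V,w$ produces further errors of type (12). We obtain

$$-\mathrm E[Yf(V)]\approx-\mathrm E[z^\top w\,f(V)]+\tau\,\mathrm Ef'(V),$$

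that is, $\mathrm E\{f'(V)-Vf(V)\}\approx0$. Since $h_{b-\ell}\le1(\cdot\le b)\le h_b$, it follows that

$$\mathcal D\le C\ell+CN^{-\eta/2}(\ell+\mathcal D).$$

Therefore $\mathcal D\le C\ell$. ∎

### A.3. Proof of Lemma 1

Take $M=N$, and number the observations of class 1 first. As in (11), on an overwhelming event,

$$s_i=w_i^\top z_i+b_N+O_*(N^{-1/2}),\qquad\hat\Delta^2=\Delta^2+O_*(N^{-1/2}).$$

This proves the second assertion.

For the first, put $\chi(a)=\int f(a^\top z+b_N)\,dF_1(z)$ and $D_i=f(w_i^\top z_i+b_N)-\chi(w_i)$. We use the double-deletion argument of Rogers and Wagner (1978). For $j\ne i$ in class 1, let $D_i^{(j)}$ be $D_i$ with $z_j$ also deleted from $w_i$. The argument for (9), together with (A1), gives $D_i-D_i^{(j)}=O_*(N^{-1/2})$. Both $D_i$ and $D_i^{(j)}$ have zero $\mathrm E_i$-mean, and $D_j^{(i)}$ does not depend on $z_i$. Hence

$$\mathrm ED_iD_j=\mathrm E(D_i-D_i^{(j)})(D_j-D_j^{(i)})=O_*(N^{-1}).$$

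Thus $\|N_1^{-1}\sum_iD_i\|_2\le CN^{-1/2+\eta}$.

The gradient and Hessian of $\chi$ have norms at most $1$. Expanding at $w_j$ and using (9), we get $\chi(w)-\chi(w_j)=O_*(N^{-1})$ for every $j$. By (10),

$$N_1^{-1}\sum_i\chi(w_i)=\mathrm E\chi(w)+O_*(N^{-1/2}).$$

Finally, $\mathrm E\chi(w)=\mathrm Ef(Y+b_N+\tau_NV)$. The variables $Y,V,g$ are $O_*(1)$. Integration by parts over $[-N^\eta,N^\eta]$ and the bound on $\mathcal D$ therefore allow us to replace $V$ by $g$, with error $O_*(N^{-1/2})$. ∎

### A.4. Proof of Corollary 1 for large $M$

For $M=\infty$ there is nothing to prove, so let $N\log^2N<M<\infty$. By (A3), $|\psi_M-P_\infty|\le C(\sqrt\theta+p/M)\le C/\log N$.

Put $A=M^{-1}\sum_jz_jz_j^\top$ and $U=|\bar z_1|+|\bar z_2|+|A\delta-\delta|$. Condition (A1) gives $\mathrm EU^2\le Cp/M$. By (A1) and (A2), the vectors $z_j1(|z_j|^2\le2p)$ have second moment matrices $I-o(1)$. So (5) gives $A\succeq\frac34I$ outside an event of probability $2pe^{-cM/p}$.

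If also $U\le1/2$, then $W\succeq\frac12MI$ and $|MW^{-1}d-\delta|\le CU$. Given such training data, $Md_F(x)/(M-2)-(Y+\Delta^2/2)$ has second moment at most $CU^2$. Chebyshev's inequality and (A3) now give, for $t\in(0,1)$,

$$|P_M-P_\infty|\le Ct+\frac{Cp}{Mt^2}+2pe^{-cM/p}.$$

Take $t=(\log N)^{-2/3}$. ∎

### A.5. Proof of Lemma 3

The reduction by triangular transformations goes back to work on minimax invariant procedures; see Giri *et al.* (1963). We combine it with an allocation of the signal to blocks of coordinates that makes the posterior noise nearly as large as the noise of Fisher's rule.

**Step 1: the prior.** Put

$$\rho^2=\frac1{1+\sigma^2}=\frac{(1-c_0)\nu\Delta^2}{c_0+\nu\Delta^2},\qquad D(t)=\frac{\rho^2t}{\nu(1-\rho^2-t)}\quad(0\le t\le c_0).$$

The function $D$ is smooth and increases from $0$ to $\Delta^2$. For a fixed integer $J$, divide the coordinates into $J$ blocks of sizes $p_j\sim p/J$, and put

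$$t_j=jc_0/J,\qquad a_j=(\Delta'/\Delta)^2\{D(t_j)-D(t_{j-1})\}.$$

Let $\beta=\Delta'v$ have independent blocks $\beta_j$, uniform on the spheres of radii $\sqrt{a_j}$.

Let $X=(X_1,\dots,X_J)$ be the $N\times p$ data matrix for $B=I$. Let $\mathsf P_j$ be the projection on the column space of $(X_1,\dots,X_j)$, with $\mathsf P_0=0$. Put $X_j^\perp=(I-\mathsf P_{j-1})X_j$. Define $B$, and the observed matrix $\tilde X=XB$, by

$$\tilde X_1=X_1,\qquad\tilde X_j=X_j+(\tilde X_1,\dots,\tilde X_{j-1})B_j,$$

where the $B_j$ are independent matrices with i.i.d. centered normal entries. Then

$$\tilde X_j=X_j^\perp+(\tilde X_1,\dots,\tilde X_{j-1})(B_j+C_j),$$

where $C_j$ depends only on $X$ and $B_2,\dots,B_{j-1}$.

For fixed $N$, choose the variances of $B_2,\dots,B_J$ successively. If each is large enough, the laws of $(X,(B_j+C_j)_j)$ and $(X,(B_j)_j)$ are within $1/N$ in total variation, for both $r=0$ and $r=1$. Up to this error, $\tilde X$ is a randomization of $(X_j^\perp)_j$ that does not depend on $r$. So it suffices to compare the laws of $(X_j^\perp)_j$.

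We also reveal the set $\mathcal I$ of rows drawn from the second component of (3). Its law does not depend on $(r,v)$, and $m=|\mathcal I|\asymp\alpha N$ with probability tending to one. Fix such a set, so that $m\to\infty$ and $m=o(N)$. All bounds below are uniform over these sets.

Let $y\in\mathbb R^N$ vanish on $\mathcal I$ and equal $y_{(k)}$ at the other rows of class $k$. Then $|y|^2/N\to\nu$. Let $\mathbb Q$ be the law of $(\beta,X)$ when $X=y\beta^\top+Z$ and $Z$ has independent standard normal entries. Write $\xi=(Xv)_{\mathcal I}\in\mathbb R^m$ and $\kappa=1-\lambda^{-2}$. The laws $\mathbb P_r$ under the two hypotheses satisfy

$$\frac{d\mathbb P_0}{d\mathbb Q}=\lambda^{-m}e^{\kappa|\xi|^2/2},\qquad\frac{d\mathbb P_1}{d\mathbb P_0}=\mathcal L(\xi):=\prod_{i\in\mathcal I}\{1+h(\xi_i)\}.\tag{13}$$

Put $y_j=(I-\mathsf P_{j-1})y$. Let $H_j\subset\mathbb R^{p_j}$ be the hyperplane orthogonal to $X_j^\top y_j=X_j^{\perp\top}y$, and let $\beta_j^\parallel$ be the component of $\beta_j$ orthogonal to $H_j$. Let $\mathcal F$ be generated by all $X_j^\perp$ and $\beta_j^\parallel$. It is enough to prove

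$$\mathrm E_0\big|\mathrm E_0[\mathcal L(\xi)\mid\mathcal F]-1\big|\to0.\tag{14}$$

**Step 2: the conditional law of $\xi$ under $\mathbb Q$.** The projection $\mathsf P_{j-1}$ is a function of $X_1^\perp,\dots,X_{j-1}^\perp$. Given these matrices, the density of $X_j^\perp$ depends on $\beta_j$ only through $\beta_j^\top X_j^{\perp\top}y$, because $|\beta_j|$ is fixed.

Hence, given $\mathcal F$, the vectors $\beta_j-\beta_j^\parallel$ are independent and uniform on spheres in $H_j$. The matrices $\mathsf P_{j-1}Z_j$ are conditionally independent of these vectors and of each other, and have independent $N(0,\mathsf P_{j-1})$ columns. Moreover,

$$X_j\beta_j=X_j^\perp\beta_j+a_j\mathsf P_{j-1}y+\mathsf P_{j-1}Z_j\beta_j.$$

Let $A_j$ consist of the rows of $X_j^\perp$ in $\mathcal I$, projected on $H_j$. Then, conditionally on $\mathcal F$,

$$\xi\overset d=\mu+\sum_{j=0}^J\Gamma_j^{1/2}g_j,\qquad\mu=\mathrm E_{\mathbb Q}[\xi\mid\mathcal F],\tag{15}$$

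where

$$\Gamma_0=\frac1{\Delta'^2}\sum_{j=1}^Ja_j(\mathsf P_{j-1})_{\mathcal{II}},\qquad
\Gamma_j=\frac{a_j-|\beta_j^\parallel|^2}{\Delta'^2}\,\frac{A_jA_j^\top}{p_j-1}\quad(j\ge1).$$

The $g_j$ are independent, and $g_0\sim N_m(0,I)$. For $j\ge1$, $g_j$ consists of the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt{p_j-1}$ in $\mathbb R^{p_j-1}$. Put $\Gamma=\sum_{j=0}^J\Gamma_j$.

**Step 3: the limit of $\Gamma$.** In this step, convergence of a random quantity means that every fixed deviation has $\mathbb Q$-probability at most $e^{-cN}$. The limits follow from the tail bounds for $\chi^2$ variables and from concentration on the sphere.

Let $k=p_1+\dots+p_{j-1}$. By the distribution of Hotelling's statistic, $|y|^2/|y_j|^2-1$ is the ratio of a $\chi^2_k$ variable with non-centrality $|y|^2\sum_{i<j}a_i$ to an independent $\chi^2_{N-k}$ variable. Thus

$$\frac{|y_j|^2}N\to\frac{\nu(1-t_{j-1})}{1+\nu D(t_{j-1})}.$$

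Given $\beta$ and the earlier blocks, $X_j^\top y_j/|y_j|\sim N(|y_j|\beta_j,I)$. Consequently,

$$\frac{|\beta_j^\parallel|^2}{a_j}\to\frac{\varsigma_j}{1+\varsigma_j},\qquad
\varsigma_j=\frac{\nu(1-t_{j-1})}{1+\nu D(t_{j-1})}\cdot\frac{D(t_j)-D(t_{j-1})}{t_j-t_{j-1}}.$$

Let $e$ be a fixed unit vector supported on $\mathcal I$, so that $e\perp y$. Let $e'$ be its component orthogonal to $y$ and to the range of $\mathsf P_{j-1}$. The law $\mathbb Q$ is invariant under rotations of $\mathbb R^N$ that fix $y$. We may therefore treat $e$ as uniform on the unit sphere of $y^\perp$, which gives

$$e^\top\mathsf P_{j-1}e\to t_{j-1},\qquad|e'|^2\to1-t_{j-1}.$$

The vector $A_j^\top e_{\mathcal I}$ is the projection of $Z_j^\top e'$ on $H_j$. Since $e'\perp y_j$, the vector $Z_j^\top e'$ is independent of $H_j$, given the earlier blocks. Hence $|A_j^\top e_{\mathcal I}|^2/(p_j-1)\to1-t_{j-1}$.

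A union bound over a $1/4$-net of size $9^m=e^{o(N)}$ now gives $\|\Gamma-\gamma_JI\|\to0$, where

$$\gamma_J=1-\frac1{\Delta^2}\sum_{j=1}^J\{D(t_j)-D(t_{j-1})\}\frac{(1-t_{j-1})\varsigma_j}{1+\varsigma_j}\in(0,1).$$

The function $D$ was chosen so that

$$\varsigma(t):=\frac{\nu(1-t)D'(t)}{1+\nu D(t)}=\frac{\rho^2}{1-\rho^2-t},\qquad\frac{(1-t)\varsigma(t)}{1+\varsigma(t)}=\rho^2.$$

Therefore $\gamma_J\to1-\rho^2$ as $J\to\infty$, and $(\gamma_J^{-1}-\kappa)^{-1}\to\sigma^2$ as $J,\lambda\to\infty$. Fix $J$, $\lambda$ and numbers $w_1,w_2$ with

$$\sigma_*^2<w_1<w_2<\min\{\sigma^2,(\gamma_J^{-1}-\kappa)^{-1}\}.$$

Define the $\mathcal F$-measurable event

$$\mathcal E=\{\|\Gamma-\gamma_JI\|\le\eta_0,\ |\mu|^2\le4(\lambda^2+1)m\}.$$

Choose $\eta_0$ so small that $\gamma_J+\eta_0<1$ and $(\Gamma^{-1}-\kappa I)^{-1}\succeq w_2I$ on $\mathcal E$. Under $\mathbb Q$ we have $\xi\sim N_m(0,I)$, so Jensen's inequality gives $\mathrm E_{\mathbb Q}e^{|\mu|^2/4}\le2^{m/2}$. Under $\mathbb P_0$ we have $\xi\sim N_m(0,\lambda^2I)$. By (13),

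$$\mathbb P_0(\mathcal E^c)\le\mathbb P_0(|\xi|^2>2\lambda^2m)+e^{\lambda^2m}\{e^{-cN}+2^{m/2}e^{-(\lambda^2+1)m}\}\to0.\tag{16}$$

**Step 4: two draws from the posterior.** Under $\mathbb P_0$, the conditional law of $\xi$ is (15), reweighted by $e^{\kappa|\xi|^2/2}$. Write $n=p_j-1$. For $j\ge1$, the density of $g_j$ relative to $N_m(0,I)$ is a constant $\exp\{O(m^2/n)\}$ times

$$(1-|g_j|^2/n)_+^{(n-m-2)/2}e^{|g_j|^2/2}.$$

This ratio is $e^{o(m)}$ uniformly on $|g_j|^2\le Cm$, for every fixed $C$. Its maximum is at $|g_j|^2=m+2$, so it is at most $e^{o(m)}$ everywhere.

Suppose for a moment that all $g_j$ are normal. On $\mathcal E$, their reweighted joint law is normal, with bounded covariance matrix and with mean of norm $O(\sqrt m)$. It gives mass at least $1/2$ to $\{\sum_j|g_j|^2\le Cm\}$ for a suitable $C$. The true normalizing constant is thus at least $e^{-o(m)}$ times the normal one. It follows that, on $\mathcal E$, the conditional law of $\xi$ under $\mathbb P_0$ is bounded by $e^{o(m)}$ times a normal law with covariance matrix $(\Gamma^{-1}-\kappa I)^{-1}\succeq w_2I$.

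Let $\xi,\xi'$ be conditionally independent draws from the posterior under $\mathbb P_0$. By Anderson's inequality, on $\mathcal E$,

$$\Pr(|\xi\pm\xi'|^2\le2w_1m\mid\mathcal F)\le e^{o(m)}\Pr(\chi_m^2\le mw_1/w_2)\le e^{-cm}.$$

Let $Q=m^{-1}(\xi,\xi')^\top(\xi,\xi')$. Let $\mathcal Q$ be the set of symmetric $2\times2$ matrices with

$$|Q_{ii}-\lambda^2|\le w_1/2\quad(i=1,2),\qquad Q_{11}+Q_{22}\pm2Q_{12}\ge2w_1.$$

This set is compact, and its members satisfy $Q\succeq(w_1/2)I$ and $Q_{ii}\ge2w_1$. Each draw is marginally $N_m(0,\lambda^2I)$, and so

$$\Pr(\mathcal E,\ Q\notin\mathcal Q)\le e^{-cm}.\tag{17}$$

**Step 5: the second moment.** A rotation of the rows in $\mathcal I$ preserves $\mathbb P_0$, $\mathcal F$ and $\mathcal E$. Hence, given $\mathcal E$ and $Q$, the pair $(\xi,\xi')$ is uniform among the pairs with Gram matrix $mQ$. We claim that, uniformly in $Q\in\mathcal Q$,

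$$\mathrm E[\mathcal L(\xi)\mathcal L(\xi')\mid\mathcal E,Q]\to1,\qquad\mathrm E[\mathcal L(\xi)\mid\mathcal E,Q]\to1.\tag{18}$$

Let $(\zeta,\zeta')\sim N_2(0,Q)$, and put

$$T=(\zeta^2,\zeta\zeta',\zeta'^2),\qquad\varpi=\{1+h(\zeta)\}\{1+h(\zeta')\}.$$

Up to a uniform error $O(K^2e^{-\lambda^2K^2/2})$, the function $\varpi-1$ is a combination of sinusoids with frequencies $K(1,0)$, $K(0,1)$ and $K(1,\pm1)$. At these frequencies, the characteristic function of $N_2(0,Q)$ is at most $e^{-w_1K^2}$. Since $w_1>\sigma_*^2$,

$$|\mathrm E\varpi-1|+|\mathrm E(\varpi T)-\mathrm ET|\le CK^2e^{-w_1K^2}=o(N^{-1}).\tag{19}$$

Let $f_m$ be the density of a sum of $m$ independent copies of $T$. Let $\tilde f_m$ be the corresponding density when each copy is reweighted by $\varpi/\mathrm E\varpi$. Conditioning a normal sample on its Gram matrix shows that the first expectation in (18) equals

$$(\mathrm E\varpi)^m\,\frac{\tilde f_m(m\,\mathrm ET)}{f_m(m\,\mathrm ET)}.\tag{20}$$

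The identity holds at this particular Gram matrix because $h$ and both densities are continuous.

The Fourier proof of the local central limit theorem applies uniformly to both densities, for the following reasons.

- Since $\varpi/\mathrm E\varpi=1+O(\alpha)$, third moments are bounded. The two covariance matrices are uniformly positive definite and differ by $O(\alpha)$.
- Under either law, a sum of three copies has a uniformly bounded density, by comparison with the Wishart law $W_2(3,Q)$. So both characteristic functions are bounded in $L^6$.
- The reweighted law dominates half of the original law. So, outside any neighbourhood of the origin, the moduli of both characteristic functions stay uniformly below $1$.

By (19), the means of the two sums differ by $o(1)$, and $(\mathrm E\varpi)^m\to1$. Thus (20) tends to $1$. The choice $\varpi=1+h(\zeta)$ gives the second limit in (18) in the same way.

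Combining (17), (18) and $|h|\le2\alpha\to0$, we find

$$\mathrm E_0\big[1_{\mathcal E}(\mathrm E_0[\mathcal L\mid\mathcal F]-1)^2\big]
=\mathrm E\big[1_{\mathcal E}\{\mathcal L(\xi)-1\}\{\mathcal L(\xi')-1\}\big]
\le o(1)+(1+2\alpha)^{2m}e^{-cm}\to0.$$

By (16), $\mathrm E_0[\mathcal L\mid\mathcal F]\to1$ in $\mathbb P_0$-probability. This variable is non-negative and has mean one, so (14) follows. ∎
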